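# A Short Proof of the Stability Estimates for the 1-D Continuity Equation with Positive Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic obtained logarithmic $L^p$ stability estimates for the continuity equation on an interval, with a positive $C^1$ velocity and a boundary disturbance as inputs. We derive these estimates, and their counterparts for linear transport equations, from one pointwise inequality and one change of variables. No Lyapunov functional is used. The argument treats all $p\in[1,+\infty]$ together and gives a smaller gain for the distributed input. We also show that one clause of the original theorem, the existence of a $C^1$ solution for every positive $C^1$ velocity, is false. Under the original hypotheses we prove that there is a unique continuous solution in conservation form and that it satisfies all the estimates. This solution is $C^1$ if the velocity also has a continuous second spatial derivative.

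**Keywords:** continuity equation, transport PDEs, Input-to-State Stability, characteristics.

## 1. Introduction

A density $\rho$ carried along a line with velocity $v$ obeys

$$\rho_t+(\rho v)_x=0. \tag{1.1}$$

Karafyllis and Krstic [9] studied (1.1) on the unit interval, regarding the positive velocity and the inflow density as inputs. Their main result, Theorem 2.1 in [9], bounds the $L^p$ norm of the logarithmic deviation of $\rho$ from equilibrium, for $1<p\le+\infty$. The bound is of Input-to-State Stability (ISS) type and has finite memory. It is deduced from a result on linear transport equations, Theorem 2.3 in [9].

The proof in [9] splits the solution into three parts. Two are estimated along characteristics. The third, produced by the distributed input, takes a weighted Lyapunov functional, integration by parts, Young's inequality, a comparison lemma and the tuning of two parameters. A causality argument then recovers the finite memory, and a limit in $p$ gives the sup norm. Uniqueness takes a second energy estimate. We know of no other proof of these theorems. Related ISS estimates for hyperbolic equations are obtained from Lyapunov functionals in [2,11].

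The present proof rests on one observation. The substitution that [9] applies to the initial profile can be applied to the distributed input at every earlier time, and Minkowski's inequality adds up the results. This replaces the entire Lyapunov analysis, the causality argument and the limit in $p$. Uniqueness is read off from the formula that gives the estimate. Existence and regularity reduce to the inspection of a function of one variable.

The tools are classical. Estimating a solution from its characteristic formula is standard; see [1,5] for the whole space and [4,7] for inflow problems. The bounds for the initial and boundary terms are those of [9]. Converting boundary data into initial data is a familiar device for constant velocities. The potential $M$ used below is the cumulative count of traffic flow theory [10]. No result of [9] is assumed.

Section 2 states the results and recovers the estimates of [9] with their exact constants. Section 3 shows that the $C^1$ existence claim of [9] fails without an extra hypothesis. Section 4 contains the proofs, and Section 5 concludes. All references to [9] are to its arXiv text.

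**Notation:**

* $\mathbb R_+=[0,+\infty)$ and $D=\mathbb R_+\times[0,1]$. Subscripts $t,x$ denote partial derivatives, and $u[t]$ is the function $x\mapsto u(t,x)$. The norm of $L^p(0,1)$ is $\|\cdot\|_p$, and $1/p=0$ when $p=+\infty$.
* $h(s)=1$ for $s<0$ and $h(s)=0$ for $s\ge0$.
* As in [9], $g\in PC^1([0,1])$ means the following. The function $g$ is $C^1$ on $(0,1)$ outside a finite set. It is left-continuous with a finite left derivative on $(0,1]$. For each $x\in[0,1)$, both $g(y)$ and $(g(z)-g(y))/(z-y)$ have finite limits as $y,z\to x$ with $x<y<z$.

## 2. Stability Estimates for the Continuity and Transport Equations

Let $\rho_s>0$ be a constant and let $v\in C^1(D;(0,+\infty))$. The problem under study is

$$\rho_t+v\rho_x+\rho v_x=0\quad\text{on }D, \tag{2.1}$$

$$\rho(t,0)=\rho_s e^{b(t)}\ \text{ for }t\ge0,\qquad \rho(0,x)=\rho_0(x)\ \text{ for }x\in(0,1]. \tag{2.2}$$

A *solution in conservation form* is a function $\rho\in C^0(D)$ that satisfies (2.2) and for which there is $M\in C^1(D)$ with

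$$M_x=\rho,\qquad M_t=-\rho v. \tag{2.3}$$

This expresses the balance of mass on every rectangle in $D$. Since $D$ is convex, for $\rho\in C^1(D)$ the existence of $M$ is equivalent to (2.1).

Given $t\ge0$ and a real number $\mu$, put

$$v_{\min}=\min_{[0,t]\times[0,1]}v,\qquad v_{\max}=\max_{[0,t]\times[0,1]}v_x,\qquad r=\frac1{v_{\min}},$$

$$t_*=\max(0,t-r),\qquad \langle g\rangle=\max_{t_*\le s\le t}|g(s)|\,e^{-\mu(t-s)}.$$

We suppress the dependence on $t$ and $\mu$. Following [9], $v_{\max}$ is the maximum of $v_x$, so it may be negative. The gains are

$$G(c)=\int_0^r e^{cs}\,ds,\qquad H_p(c)=\big\|x\mapsto e^{crx}\big\|_p .$$

**Theorem 2.1:** *Let $v\in C^1(D;(0,+\infty))$, $\rho_0\in C^1([0,1];(0,+\infty))$ and $b\in C^1(\mathbb R_+)$, with $\rho_0(0)=\rho_se^{b(0)}$.*

*(i) Problem (2.1), (2.2) has exactly one solution $\rho$ in conservation form, and $\rho>0$. In particular, any $C^1$ solution equals $\rho$.*

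*(ii) For all $t\ge0$, $p\in[1,+\infty]$ and $\mu\ge0$,*

$$\Big\|\ln\frac{\rho[t]}{\rho_s}\Big\|_p\le e^{v_{\max}t/p}\,h(t-r)\,\Big\|\ln\frac{\rho_0}{\rho_s}\Big\|_p+G\Big(\mu+\frac{v_{\max}}p\Big)\big\langle\|v_x[\cdot]\|_p\big\rangle+H_p(\mu)\langle b\rangle. \tag{2.4}$$

*(iii) If $v_{xx}$ exists and is continuous on $D$, and*

$$v_x(0,0)=-\dot b(0)-v(0,0)\frac{\rho_0'(0)}{\rho_0(0)}, \tag{2.5}$$

*then $\rho\in C^1(D)$ and (2.1) holds at every point.*

**Remark 2.2:** **(a)** For $c>0$ and $p<+\infty$ we have

$$H_p(c)=\Big(v_{\min}\frac{e^{pc/v_{\min}}-1}{pc}\Big)^{1/p},\qquad H_\infty(c)=e^{c/v_{\min}}.$$

These are the boundary gains of [9]. Moreover,

$$G(c)\le r\,e^{\max(0,cr)}\le\frac1{v_{\min}}\exp\Big(1+\frac c{v_{\min}}\Big)\qquad\text{for }c\ge-v_{\min}. \tag{2.6}$$

For $c=\mu+v_{\max}/p$, the right side is the distributed gain of [9], where $c>-v_{\min}$ is assumed. Thus (2.4) implies both estimates of Theorem 2.1 in [9], over their whole range of parameters. It adds the case $p=1$, and for $c\ge0$ it lowers the distributed gain by a factor of at least $e$.

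**(b)** In [9] the conclusion of (iii) is stated without a hypothesis on $v_{xx}$. Section 3 disproves that statement. The proof in [9] applies a theorem requiring $f\in C^1(D)$ to $f=-v_x$, so it tacitly assumes $v_x\in C^1(D)$. Part (iii) covers that case.

Theorem 2.1 will follow from a result on the transport problem

$$w_t+vw_x=aw+f, \tag{2.7}$$

$$w(t,0)=b(t)\ \text{ for }t\ge0,\qquad w(0,x)=\varphi(x)\ \text{ for }x\in(0,1]. \tag{2.8}$$

A *characteristic* is a curve $(s,X(s))$ with $\dot X=v(s,X)$. A *broad solution* (cf. [3]) is a function $w:D\to\mathbb R$ that satisfies (2.8) and solves the ODE $\dot w=aw+f$ along every characteristic in $D$.

**Theorem 2.3:** *Let $v\in C^1(D;(0,+\infty))$, $a,f\in C^0(D)$, $b\in C^1(\mathbb R_+)$ and $\varphi\in PC^1([0,1])$.*

*(i) Problem (2.7), (2.8) has exactly one broad solution $w$. It is continuous if $\varphi$ is continuous and $\varphi(0)=b(0)$.*

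*(ii) Let $t\ge0$ and $A=\max_{[0,t]\times[0,1]}a$. For all $p\in[1,+\infty]$ and $\mu\ge-A$,*

$$\|w[t]\|_p\le e^{(A+v_{\max}/p)t}\,h(t-r)\|\varphi\|_p+G\Big(\mu+A+\frac{v_{\max}}p\Big)\big\langle\|f[\cdot]\|_p\big\rangle+H_p(\mu+A)\langle b\rangle. \tag{2.9}$$

*(iii) Suppose that $a_x,f_x$ exist and are continuous on $D$. Let $0=\xi_0<\dots<\xi_N<1$ be such that $\varphi\in C^1([0,1]\setminus\{\xi_0,\dots,\xi_N\})$, and let $\Omega\subset D$ be the union of the characteristics starting at the points $(0,\xi_i)$. Then $w$ is the only function on $D$ that is $C^1$ and satisfies (2.7) on $D\setminus\Omega$, satisfies (2.8), and has $w[t]\in PC^1([0,1])$ for all $t\ge0$. If also $\varphi\in C^1([0,1])$, $\varphi(0)=b(0)$ and*

$$\dot b(0)+v(0,0)\varphi'(0)=a(0,0)b(0)+f(0,0), \tag{2.10}$$

*then $w\in C^1(D)$.*

**Remark 2.4:** **(a)** By (2.6) with $c=\mu+A+v_{\max}/p$, estimate (2.9) implies both estimates of Theorem 2.3 in [9]. That theorem assumes $a,f\in C^1(D)$, so part (iii) applies under its hypotheses.

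**(b)** Our set $\Omega$ includes the points where its curves reach $x=1$. They are left out in [9], but they are needed. For $v=\varphi=1$ and $a=f=b=0$, the solution is the indicator function of $\{x>t\}$, which is discontinuous at $(1,1)$.

## 3. A $C^1$ Velocity with No $C^1$ Solution

Write $z=x-t-\tfrac12$ and $z_+=\max(z,0)$, and take

$$v=1+z_+^2,\qquad \rho_0\equiv\rho_s,\qquad b\equiv0.$$

The velocity is positive and $C^1$, and it equals $1$ near $(0,0)$. Hence all hypotheses of Theorem 2.1 in [9] hold, including (2.5). Define

$$M=\frac{\rho_s\,z}{1+tz_+},\qquad \rho=\frac{\rho_s}{(1+tz_+)^2}.$$

On each side of the line $z=0$, differentiation gives $M_x=\rho$ and $M_t=-\rho v$. Since $M$, $\rho$ and $v$ are continuous across that line, $M\in C^1(D)$. Conditions (2.2) hold too, so $\rho$ is the solution in conservation form.

For $0<t<\tfrac12$, the profile $\rho[t]$ has left derivative $0$ and right derivative $-2t\rho_s$ at $x=t+\tfrac12$. By Theorem 2.1(i), the problem has no $C^1$ solution.

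Here $v_x$ is Lipschitz, so the hypothesis on $v_{xx}$ in Theorem 2.1(iii) cannot be weakened to Lipschitz continuity of $v_x$. The example does not affect the application to manufacturing systems in [9], where the velocity is independent of $x$.

## 4. Proofs of Main Results

Extend $v,a,f$ to $\mathbb R^2$ as follows. Use the reflection $g(t,-x)=2g(t,0)-g(t,x)$ and its analogues at $x=1$ and $t=0$. Then multiply by a smooth function of $x$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. This preserves each regularity assumption made above.

By the theorem on differentiable dependence for ODEs with $C^1$ right side [8, Chapter V], the characteristic $X(s;t,x)$ with $X(t;t,x)=x$ is a $C^1$ function on $\mathbb R^3$, and

$$X_x(s;t,x)=\exp\Big(-\int_s^tv_x(\sigma,X(\sigma;t,x))\,d\sigma\Big)>0. \tag{4.1}$$

We abbreviate

$$X(s)=X(s;t,x),\qquad E(s)=\exp\Big(\int_s^ta(\sigma,X(\sigma))\,d\sigma\Big).$$

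**Proof of Theorem 2.3:** *Uniqueness.* Since $v>0$ on $D$, at nonnegative times characteristics cross the lines $x=0$ and $x=1$ only from left to right. So the characteristic through $(t,x)\in D$ enters $D$ at a time $\tau\in[0,t]$. It lies in $D$ during $[\tau,t]$, and $X(s)<0$ for $0\le s<\tau$. Either $X(\tau)=0$, or else $\tau=0$ and $X(0)>0$. For any broad solution, variation of constants gives

$$w(t,x)=E(\tau)\,w(\tau,X(\tau))+\int_\tau^tE(s)f(s,X(s))\,ds. \tag{4.2}$$

The value $w(\tau,X(\tau))$ is $b(\tau)$ in the first case and $\varphi(X(0))$ in the second. Hence $w$ is unique.

*Existence.* The function $Y(t,x)=X(0;t,x)$ is constant along characteristics, so $Y_t=-vY_x<0$ on $D$. Therefore $t\mapsto Y(t,0)$ is a $C^1$ diffeomorphism of $\mathbb R_+$ onto an interval $(\ell,0]$, where $\ell\ge-\infty$. Also $Y(t,0)\le Y(t,x)\le x$ on $D$. For any $\psi:(\ell,1]\to\mathbb R$, the function

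$$w=P\,\psi(Y)+Q,\qquad P(t,x)=E(0),\qquad Q(t,x)=\int_0^tE(s)f(s,X(s))\,ds, \tag{4.3}$$

solves $\dot w=aw+f$ along the characteristics in $D$. It satisfies (2.8) when we choose

$$\psi=\varphi\ \text{ on }(0,1],\qquad \psi(Y(t,0))=\frac{b(t)-Q(t,0)}{P(t,0)}\ \text{ for }t\ge0. \tag{4.4}$$

This $\psi$ is continuous on $(\ell,0]$, with $\psi(0)=b(0)$. If $\varphi$ is continuous and $\varphi(0)=b(0)$, then $\psi$ is continuous on $(\ell,1]$, and so $w$ is continuous. This proves (i).

*The estimate.* Fix $t$. For $s\in[0,t]$ and a bounded Borel function $g$ on $[0,1]$, define on $[0,1]$

$$(T_sg)(x)=\begin{cases}|g(X(s;t,x))|&\text{if }X(s;t,x)>0,\\ 0&\text{otherwise.}\end{cases}$$

Where $X(s;t,x)>0$, the characteristic lies in $D$ during $[s,t]$, so (4.1) gives $X_x\ge e^{-v_{\max}(t-s)}$. The substitution $y=X(s;t,x)$ yields

$$\|T_sg\|_p\le e^{v_{\max}(t-s)/p}\,\|g\|_p\qquad\text{for }1\le p\le+\infty. \tag{4.5}$$

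The speed during $[\tau,t]$ is at least $1/r$, so $t-\tau\le r\,(x-X(\tau))$. In particular $\tau\ge t_*$. The first term of (4.2) is bounded in absolute value as follows.

* If $X(\tau)=0$, it is at most $e^{(\mu+A)(t-\tau)}\langle b\rangle\le e^{(\mu+A)rx}\langle b\rangle$, because $\mu+A\ge0$.
* If $\tau=0$ and $X(0)>0$, then $t<r$, and it is at most $e^{At}(T_0\varphi)(x)$.

Consequently, for every $x\in[0,1]$,

$$|w(t,x)|\le e^{At}h(t-r)\,(T_0\varphi)(x)+\int_{t_*}^te^{A(t-s)}\,(T_sf[s])(x)\,ds+e^{(\mu+A)rx}\langle b\rangle. \tag{4.6}$$

Take the $L^p$ norm in $x$. By (4.5) and the definition of $H_p$, the first and last terms give the first and last terms of (2.9). For the middle term use Minkowski's inequality $\|\int u_s\,ds\|_p\le\int\|u_s\|_p\,ds$, valid for jointly measurable $u\ge0$ and $1\le p\le+\infty$ [6, Section 6.3]. Together with (4.5), it bounds the norm of that term by

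$$\int_{t_*}^te^{(A+v_{\max}/p)(t-s)}\|f[s]\|_p\,ds\le\big\langle\|f[\cdot]\|_p\big\rangle\int_0^re^{(\mu+A+v_{\max}/p)\sigma}\,d\sigma .$$

This proves (ii).

*Regularity.* If $a_x,f_x$ are continuous, differentiation under the integral sign shows that $P$ and $Q$ are $C^1$. By (4.4), $\psi$ is then $C^1$ on $(\ell,0]$. Since $\Omega$ is the set where $Y\in\{\xi_0,\dots,\xi_N\}$, formula (4.3) shows that $w\in C^1(D\setminus\Omega)$, and the chain rule gives (2.7) there. It also shows that $w[t]\in PC^1([0,1])$. Indeed, the defining properties of this class hold for $\psi$, and they survive an increasing $C^1$ change of variable, as well as products and sums with $C^1$ functions.

Any other function with the properties in (iii) satisfies (4.2) outside $\Omega$, by the chain rule, and so equals $w$ there. At each time only finitely many points remain. At those, equality follows from left-continuity or from (2.8).

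Finally, differentiating $b(t)=P(t,0)\psi(Y(t,0))+Q(t,0)$ at $t=0$ gives

$$\dot b(0)=a(0,0)b(0)-v(0,0)\psi'(0^-)+f(0,0).$$

So (2.10) says that $\psi'(0^-)=\varphi'(0)$. Under the last hypotheses of (iii), $\psi$ is therefore $C^1$ on $(\ell,1]$, and $w\in C^1(D)$. ◁

**Proof of Theorem 2.1:** Apply Theorem 2.3 with $a=0$, $f=-v_x$ and $\varphi=\ln(\rho_0/\rho_s)$, and set $\rho=\rho_se^w$. Then $\rho$ is positive and continuous, it satisfies (2.2), and (2.9) becomes (2.4). Condition (2.10) becomes (2.5), so Theorem 2.3(iii) gives the regularity in (iii). Only (i) remains.

The construction (4.3), (4.4) works for any continuous extensions of $a$ and $f$, and by uniqueness it always gives the same $w$. We may thus take $a=0$ and $f=-v_x$ on the whole plane. Then $P=1$, and $Q=\ln Y_x$ by (4.1), so

$$\rho=\rho_s\,e^{\psi(Y)}\,Y_x .$$

As $Y_t=-vY_x$, the $C^1$ function $M=\rho_s\int_0^Ye^{\psi(y)}dy$ satisfies (2.3).

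Conversely, take any solution in conservation form and normalize its potential by $M(0,0)=0$. Conditions (2.2), (2.3) determine $M$ on the sides $t=0$ and $x=0$ of $D$. Since $M_t+vM_x=0$, the function $M$ is constant along characteristics. Hence $M$, and with it $\rho=M_x$, is determined on all of $D$. ◁

## 5. Concluding Remarks

For a positive $C^1$ velocity, the estimates of Theorems 2.1 and 2.3 in [9] follow by taking norms in the single inequality (4.6). The finite memory comes from the travel time bound $t-\tau\le r$, and the term $v_{\max}/p$ comes from the Jacobian (4.1). The restriction $\mu>-v_{\max}/p-v_{\min}$ of [9] enters only when the gain $G$ is replaced by the larger expression in (2.6).

The estimates need no second derivatives of the velocity. They can therefore be used in coupled models that provide only a positive $C^1$ velocity, provided the continuity equation is understood in the conservation form (2.3).
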